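# A Short Proof of the Bundled Refinement Property for Multisource Wiresizing

Claude

*Autonomous unpublished manuscript*

This paper gives a short proof of the bundled refinement property of Cong and He for discrete wiresizing of multisource RC trees under the weighted Elmore delay. The property states that, starting from a bound on an optimal solution, optimizing one end of a piece of wire gives a valid bound for the whole piece. Some provision for ties is necessary: it suffices that ties are broken toward the looser bound, or that the optimum is unique. The original proof passes through a local monotone theorem and a dominance theorem. Ours needs neither, and rests on one termwise comparison of weighted resistances and capacitances. The same comparison yields those two theorems and, under the tie rule, the tightness of the bounds computed by the bundled wiresizing algorithm.

General Terms: Algorithms, Theory

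Additional Key Words and Phrases: Bundled refinement, dominance property, Elmore delay, local monotone property, multisource net, optimal wiresizing

## 1. INTRODUCTION

Widening a wire lowers its resistance and raises its capacitance, and wiresizing seeks the widths that best balance these effects on delay. Two lines of work on this problem are relevant here.

The first studies the structure of discrete optimal solutions. Cong and Leung [1995] established separability, monotone, and dominance properties for nets with one source. Cong and He [1996] extended them to nets with several sources, in which a wire may carry signals in both directions. Their development culminates in the *bundled refinement property* (their Theorem 5), which lets one operation bound the optimal widths along a long piece of wire and underlies their algorithm BWSA. Later, Cong and He [1999] extended local refinement to broader classes of objective functions.

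The second line treats widths as continuous. Chen et al. [1996] found the optimal shape of a wire driven from one end. Gao and Wong [1999] did so for a bidirectional wire, whose optimal width is constant when the two directions have equal weight. The greedy algorithms studied by Chu and Wong [1999] and Chen et al. [1999] choose each width from a weighted upstream resistance and a downstream capacitance.

The simplest proof of the bundled refinement property known to us is the original one, which uses nine lemmas and two earlier theorems. It first shows that optimal widths are monotone within a segment, by computing the effect of swapping adjacent widths and giving a second argument when the two directions have equal weight. It then applies the dominance property, whose proof is in a separate report [Cong and He 1995].

In this paper, we prove the property without first determining the shape of an optimal solution. We write the delay as a bilinear function of resistances and capacitances, keeping each wire's own RC product as a diagonal term. The coefficient matrix is then monotone along every segment. This lets us compare one position in the current bound directly with a *different* position in the optimum, and the theorem becomes a chain of three inequalities. There is no swapping computation, no separate case for equal weights, and no appeal to the dominance property.

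Several ingredients are borrowed. Our weighted resistance and capacitance are variants of the quantities in the greedy algorithms above and of the functions $\Phi$ and $\Theta$ of Cong and He [1996]. That paper also observes that the coefficients are invariant within a segment and that subdivision preserves delay; we reprove both facts. When the two positions coincide, our comparison is the standard argument for monotonicity of minimizers [Topkis 1978].

Section 2 sets up the problem. Section 3 states the comparison and the bundled refinement property. Sections 4 and 5 give further consequences, which the main proof does not use, and Section 6 concludes. The lemmas and theorems are proved in the Appendix.

## 2. PROBLEM FORMULATION

### 2.1 Multisource Wiresizing Problem

A routing tree consists of *segments* joining pins and Steiner points. No pin or branch point lies in the interior of a segment. A pin may be a source, a sink, or both, and one source is active at a time. A *segment-division* cuts the segments into *unisegments*. A *solution* $w$ gives each unisegment $e$ a width $w_e$ from a finite set.

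A unisegment of length $l_e$ has resistance and capacitance
$$r_e=l_e\,r(w_e),\qquad c_e=l_e\,c(w_e).$$
Cong and He take $r(x)=r_0/x$ and $c(x)=c_0x+c_1$. We need only that both functions are nonnegative, $r$ is nonincreasing, and $c$ is nondecreasing. The functions and the set of widths may vary from segment to segment, so multilayer layouts are included.

Let $P_{ij}$ be the path from source $i$ to sink $j$. Relative to source $i$, the part of the tree beyond $e$ is *downstream* of $e$. The Elmore delay [Elmore 1948; Rubinstein et al. 1983] is
$$t^{ij}=R_d^iD^i+\sum_{e\in P_{ij}}r_e\Big(\frac{c_e}{2}+D_e^i\Big).\tag{1}$$
Here $R_d^i$ is the driver resistance, $D^i$ is the total capacitance of the driver output, the wires, and the sinks, and $D^i_e$ is the capacitance downstream of $e$. Given weights $\lambda^{ij}\ge0$ on the source–sink pairs, an *optimal* solution minimizes
$$t(w)=\sum_{i,j}\lambda^{ij}t^{ij}.$$

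We say that $u$ *dominates* $v$, written $u\ge v$, if $u$ is at least as wide as $v$ everywhere. Let $w[e\leftarrow z]$ be $w$ with the width of $e$ replaced by $z$, and put
$$\Delta_e(w,z)=t(w[e\leftarrow z])-t(w).$$
A solution is *locally optimal* if $\Delta_e(w,z)\ge0$ for all $e$ and $z$. Every optimal solution is locally optimal.

In the variable segment-division problem, the finest division $\mathcal E_F$ consists of unisegments of one common length, which we call *cells*. A division is *valid* if each of its unisegments is a union of cells.

Cutting a unisegment into $k$ cells of the same width does not change the delay. Indeed, if each cell has resistance $\rho$ and capacitance $\gamma$, the term of that unisegment in (1) is replaced by
$$\sum_{m=0}^{k-1}\rho\Big(\frac\gamma2+m\gamma+D_e^i\Big)=k\rho\Big(\frac{k\gamma}2+D_e^i\Big),$$
which is its old value, and no other term changes. We therefore regard every solution under a valid division as a solution under $\mathcal E_F$.

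### 2.2 Weighted Delay Formulation

Fix any segment-division. Collecting terms in (1) gives
$$t(w)=t_0+a\sum_e c_e+\sum_eG(e)\,r_e+\sum_{e,f}F(e,f)\,r_ec_f.\tag{2}$$
The constant $t_0$ and the following nonnegative coefficients are independent of $w$.

- $a=\sum_{i,j}\lambda^{ij}R_d^i$.
- $G(e)$ is the sum, over pairs with $e\in P_{ij}$, of $\lambda^{ij}$ times the sink capacitance downstream of $e$.
- For $e\ne f$, $F(e,f)$ is the total weight of the pairs for which $e\in P_{ij}$ and $f$ is downstream of $e$.
- $F(e,e)$ is half the total weight of the pairs with $e\in P_{ij}$.

Define the *weighted resistance* and *weighted capacitance* at $e$ by
$$R_e(w)=a+\sum_fF(f,e)\,r_f,\qquad C_e(w)=G(e)+\sum_fF(e,f)\,c_f,\tag{3}$$
where both sums include $f=e$. If giving $e$ the width $z$ changes $r_e$ by $\delta r$ and $c_e$ by $\delta c$, then (2) yields
$$\Delta_e(w,z)=R_e(w)\,\delta c+C_e(w)\,\delta r+F(e,e)\,\delta r\,\delta c.\tag{4}$$

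## 3. PROPERTIES UNDER A VARIABLE SEGMENT-DIVISION

### 3.1 Comparison of Two Unisegments

Call the two ends of a segment $S$ left and right. Let $F_l(S)$ be the total weight of the pairs whose path crosses $S$ from left to right, and let $F_r(S)$ be the total weight in the opposite direction. For unisegments $p,q$ of $S$, write $p\preceq q$ if one of the following holds:

- $p=q$;
- $p$ is left of $q$ and $F_l(S)\ge F_r(S)$;
- $p$ is right of $q$ and $F_l(S)\le F_r(S)$.

Thus $p$ comes no later than $q$ in a direction of greatest weight. The next lemma and its immediate consequence hold under any segment-division.

**LEMMA 1.** *If $u\ge v$ and $p\preceq q$, then $R_p(u)\le R_q(v)$ and $C_p(u)\ge C_q(v)$.*

**LEMMA 2.** *Suppose that $u\ge v$, $p\preceq q$, $l_p=l_q$, and $u_p=v_q=y$. Then*
$$\Delta_p(u,z)\ge\Delta_q(v,z)\quad\text{for }z<y,\qquad \Delta_p(u,z)\le\Delta_q(v,z)\quad\text{for }z>y.$$

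### 3.2 Bundled Refinement Property

*Definition 1.* Let $w$ be a solution under a valid division, and let $E$ be one of its unisegments, lying in segment $S$. Assume $F_l(S)\ge F_r(S)$; otherwise exchange left and right.

- The *bundled refinement for the upper bound* (BRU) finds a width $x$ minimizing $t(w[p\leftarrow x])$, where $p$ is the leftmost cell of $E$. It then assigns $x$ to all of $E$.
- The *bundled refinement for the lower bound* (BRL) does the same using the rightmost cell of $E$.

Under the *tie rule*, an operation on an upper bound takes the widest minimizer, and an operation on a lower bound takes the narrowest.

**THEOREM 1 (Bundled refinement).** *Let $w^*$ be an optimal solution under $\mathcal E_F$, and let $w$ be a solution under any valid division. Under the tie rule:*

*(a) if $w\ge w^*$, then the result of any BRU operation on $w$ dominates $w^*$;*

*(b) if $w\le w^*$, then the result of any BRL operation on $w$ is dominated by $w^*$.*

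*Under this rule it is enough that $w^*$ be locally optimal.*

*With arbitrary tie-breaking, (a) holds for every optimal $w^*$ that dominates no other optimal solution, and (b) holds for every optimal $w^*$ that is dominated by no other. In particular, both hold when the optimum is unique.*

This is Theorem 5 of Cong and He [1996], with the treatment of ties made explicit. Their definition presumes a single locally optimized width, in which case the tie rule imposes nothing.

When ties occur, some provision is unavoidable. Take one cell of unit length with widths $\{1,2\}$, $r(x)=1/x$, $c(x)=x$, driver resistance $1$, and sink capacitance $2$. The delay is $x+2/x$ plus a constant, so both widths are optimal. If $w=w^*=2$, a BRU operation allowed to return $1$ would lose dominance.

## 4. PROPERTIES UNDER A FIXED SEGMENT-DIVISION

In this section the division is arbitrary, and unisegments may have different lengths.

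*Dominance Property.* A *local refinement* of $w$ at $e$ replaces $w_e$ by a width $x$ minimizing $t(w[e\leftarrow x])$.

**THEOREM 2.** *Let $w^*$ be optimal under the given division. Under the tie rule, local refinement of an upper bound $w\ge w^*$ preserves $w\ge w^*$, and local refinement of a lower bound $w\le w^*$ preserves $w\le w^*$. The alternatives for arbitrary tie-breaking in Theorem 1 apply here too.*

*Monotone Properties.* The *source subtree* (SST) is the subtree spanned by the sources. The subtrees hanging from it are the *loading subtrees* (LSTs). In an LST, "downstream" has the same meaning for every source.

**THEOREM 3.** *There is an optimal solution $w^*$ such that $w^*_p\ge w^*_q$ whenever*

*(a) $p\preceq q$, or*

*(b) $p$ lies in an LST, $q$ is downstream of $p$, and the two have the same functions $r,c$ and the same set of widths.*

By (a), the widths in a segment are nonincreasing rightward if $F_l(S)>F_r(S)$, nondecreasing if $F_l(S)<F_r(S)$, and constant if $F_l(S)=F_r(S)$. This is the local monotone property. Part (b) is the LST monotone property.

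*LST Separability.* This property can be read from (2). Fix the widths on the SST and, if desired, on a path starting at the root of an LST. Each remaining subtree contains everything downstream of its unisegments. Hence no nonzero term of (2) involves two such subtrees, and they can be optimized independently.

## 5. BUNDLED WIRESIZING ALGORITHM

*Overview.* The algorithm BWSA of Cong and He [1996] starts with one unisegment per segment, the widest solution $U$, and the narrowest solution $L$. A pass sweeps BRU operations over $U$ and BRL operations over $L$ until none changes a width. Every unisegment that is longer than a cell and on which $L\ne U$ is then split in two at a cell boundary, and both parts inherit its bounds. Passes continue until no split is made. The greedy algorithm GWSA is the same procedure started from $\mathcal E_F$.

*Optimality.* A bound on the optimum is *$\mathcal E_F$-tight* if no local refinement of a cell changes it.

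**THEOREM 4.** *Under the tie rule, BWSA terminates with $\mathcal E_F$-tight bounds. Moreover, $U$ is the greatest and $L$ the least locally optimal solution under $\mathcal E_F$, and GWSA returns the same two solutions.*

Tightness is Theorem 6 of Cong and He [1996]. The second assertion is an instance of the familiar convergence of monotone iterations to extreme fixed points; compare Topkis [1979].

Cong and He report one net on which their implementations of the two algorithms gave different bounds. Theorem 4 excludes this in exact arithmetic under our tie rule. Their paper specifies no tie rule, and we have not examined the implementations.

## 6. CONCLUSIONS AND FUTURE WORK

Weighted resistance rises and weighted capacitance falls along the heavier direction of a segment, whatever the widths are. Narrowing wires moves both quantities in these same directions. The first effect gives the local monotone property, the second gives dominance, and together they give bundled refinement in one step.

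We have not revisited the running-time analysis of BWSA. The proof uses the same functions $r$ and $c$ throughout a segment, and it would be useful to know what survives when coupling capacitance varies along the segment.

## APPENDIX

The first two subsections, together with Section 2, form the complete proof of the bundled refinement property.

### Proofs of Lemmas 1 and 2

PROOF OF LEMMA 1. By symmetry, assume that $F_l(S)\ge F_r(S)$ and that $p$ is not right of $q$. A source–sink path contains all of $S$ or none of it, and $S$ has no interior pin or branch. So $G(e)$ is the same for all $e$ in $S$, and so are $F(e,f)$ and $F(f,e)$ for each $f$ outside $S$. For $e,f$ both in $S$, the definition of $F$ reads
$$F(e,f)=\begin{cases}F_l(S)&\text{if $e$ is left of $f$},\\ \tfrac12\big(F_l(S)+F_r(S)\big)&\text{if } e=f,\\ F_r(S)&\text{if $e$ is right of $f$}.\end{cases}$$
This is nonincreasing as $e$ moves right and nondecreasing as $f$ moves right. Therefore
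$$G(p)\ge G(q),\qquad F(p,f)\ge F(q,f),\qquad F(f,p)\le F(f,q)\quad\text{for all }f.\tag{5}$$
Since $u\ge v$, each $r_f$ is no larger in $u$ than in $v$, and each $c_f$ is no smaller. All these quantities are nonnegative, so the lemma follows by comparing (3) term by term. □

PROOF OF LEMMA 2. The two changes have the same $\delta r$ and $\delta c$, and $F(p,p)=F(q,q)$. By (4),
$$\Delta_p(u,z)-\Delta_q(v,z)=\big(R_p(u)-R_q(v)\big)\,\delta c+\big(C_p(u)-C_q(v)\big)\,\delta r.$$
We have $\delta c\le0\le\delta r$ if $z<y$, and $\delta r\le 0\le\delta c$ if $z>y$. Apply Lemma 1. □

### Proof of Theorem 1

(a) Let BRU on $E$ return $x$, and let $p$ be the leftmost cell of $E$. Let $q$ be a cell of $E$ where $w^*$ is widest, and put $y=w^*_q$. Only the widths in $E$ change, so we must show that $x\ge y$.

Suppose that $x<y$. The solution $u=w[p\leftarrow y]$ dominates $w^*$, because $y\ge w^*_p$. Hence
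$$0\ \ge\ \Delta_p(u,x)\ \ge\ \Delta_q(w^*,x)\ \ge\ 0,$$
by the choice of $x$, by Lemma 2, and by local optimality of $w^*$, in that order. Both differences therefore vanish.

Since $\Delta_p(u,x)=0$, the width $y$ is a wider minimizer at $p$, contrary to the tie rule. Since $\Delta_q(w^*,x)=0$, the solution $w^*$ dominates a different solution $w^*[q\leftarrow x]$ of equal delay, contrary to the hypothesis made for arbitrary tie-breaking.

(b) Let BRL return $x$, and let $q$ be the rightmost cell of $E$. Let $p$ be a cell of $E$ where $w^*$ is narrowest, and put $y=w^*_p$. If $x>y$, then $v=w[q\leftarrow y]\le w^*$ satisfies
$$0\ \ge\ \Delta_q(v,x)\ \ge\ \Delta_p(w^*,x)\ \ge\ 0.$$
So $y$ is a narrower minimizer at $q$, and $w^*[p\leftarrow x]$ dominates $w^*$ with equal delay. These facts contradict the respective hypotheses. □

### Proof of Theorem 2

Repeat the preceding proof under the given division, with $p=q=E$ the unisegment being refined. The condition $l_p=l_q$ of Lemma 2 holds trivially. □

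### Proof of Theorem 3

First, (5) also holds in case (b). Every source–sink path through $q$ passes through $p$, and $q$ and everything downstream of it are downstream of $p$. This gives the first two inequalities. The third holds because $q$ is downstream of $f$ whenever $p$ equals $f$ or is downstream of $f$.

Choose an optimal solution $w^*$ with the largest sum of widths. In either case, (3) and (5) give $R_p\le R_q$ and $C_p\ge C_q$ at $w^*$. Suppose that $x=w^*_p<w^*_q=y$, and put $\rho=r(x)-r(y)\ge0$ and $\gamma=c(y)-c(x)\ge0$. The last term of (4) is never positive, so
$$\frac{\Delta_p(w^*,y)}{l_p}\ \le\ \gamma R_p-\rho C_p\ \le\ \gamma R_q-\rho C_q\ \le\ -\frac{\Delta_q(w^*,x)}{l_q}\ \le\ 0.$$
Then $w^*[p\leftarrow y]$ is optimal and has a larger sum of widths, a contradiction. □

### Proof of Theorem 4

By Theorem 1, every locally optimal solution lies between $L$ and $U$ throughout the algorithm. We treat $U$; the argument for $L$ is symmetric. We claim that at all times
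$$\Delta_q(U,z)>0\quad\text{for every cell $q$ and every width }z>U_q.\tag{6}$$

Initially there is no such width. Suppose that (6) holds, and that BRU on $E$ returns $x$ from the leftmost cell $p$. Then $x\le U_p$ by (6), so the new solution $U'$ satisfies $U'\le U[p\leftarrow x]\le U$. For $z>U'_q$, Lemma 2 gives
$$\Delta_q(U',z)\ge\Delta_q(U,z)>0\qquad\text{if $q$ is outside $E$},$$
$$\Delta_q(U',z)\ge\Delta_p(U[p\leftarrow x],z)>0\qquad\text{if $q$ is in $E$}.$$
The last inequality holds because $x$ is the widest minimizer. This proves (6) and shows that $U$ never increases. Likewise $L$ never decreases. There are finitely many widths and finitely many possible splits, so BWSA terminates.

Consider a cell $q$ at termination. If $q$ is a unisegment by itself, BRU leaves it unchanged, so $U_q$ is the widest minimizer at $q$. Otherwise $L_q=U_q$, and so $U_q=w^*_q$ for an optimal solution $w^*$. Lemma 2 then gives $\Delta_q(U,z)\ge\Delta_q(w^*,z)\ge0$ for $z<U_q$. Together with (6), this again makes $U_q$ the widest minimizer.

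Thus $U$ is $\mathcal E_F$-tight and locally optimal, and it dominates every locally optimal solution. The argument applies to any valid initial division, so GWSA returns the same solution. □
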